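\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\inh}[1]{{}^{\circ}#1}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\GI}{\textup{\textsf{GI}}}

\begin{document}
\pagestyle{headings}

\title{Place Bisimilarity is as Hard as Graph Isomorphism, and No Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Place bisimilarity is a causality-respecting equivalence on the markings of a finite, possibly unbounded, Petri net. Gorrieri proved it decidable by an exponential search through all the relations on places. We show that the problem is polynomial-time equivalent to graph isomorphism, even when arc weights and markings are written in binary. Hence it is decidable in quasi-polynomial time, and it is not NP-hard unless the polynomial hierarchy collapses. The same holds for d-place, i-place and i-d-place bisimilarity. All these problems become polynomial under a fixed bound on the numbers of marked places, of output transitions of a place and of output places of a transition. We extend the equivalence with graph isomorphism to pti-place bisimilarity (inhibitor arcs) and to branching place bisimilarity (silent moves). Finally, we disprove the conjecture that d-place bisimilarity is the coarsest decidable equivalence respecting causality and branching time.
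\end{abstract}

\section{Introduction}

Equivalence checking of finite Place/Transition Petri nets (P/T nets) is mostly out of reach of algorithms. Interleaving bisimilarity is undecidable \cite{Jan95}, and so are its refinements up to fully-concurrent bisimilarity \cite{BDKP91,Esp98}. \emph{Place bisimilarity} $\sim_p$, which Autant, Belmesk and Schnoebelen \cite{ABS91} developed from a proposal of Olderog \cite{Old}, escapes these results while still respecting causality \cite{G15,Gor21}.

A relation $R$ on places relates two markings when their tokens can be paired off along $R$. It is a place bisimulation if related markings can always imitate each other by transitions with related pre-sets and post-sets. Two markings are place bisimilar if some place bisimulation relates them. The algorithmic difficulty is that place bisimulations are not closed under union, so there is no largest one to compute.

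There is a largest \emph{reflexive} one \cite{ABS91}, and Autant and Schnoebelen \cite{AS92} showed how to obtain such a relation in polynomial time. Gorrieri \cite{Gor21} pointed out that it captures only part of $\sim_p$. He proved $\sim_p$ decidable by testing each of the $2^{n^2}$ relations on $n$ places, and left the search for faster algorithms to future work. The same enumeration has been used for d-place, i-place and i-d-place bisimilarity \cite{Gor21}, for inhibitor arcs \cite{CG21} and for silent moves \cite{Gor-forte,Gor23}. To our knowledge, exponential time is still the best bound stated for $\sim_p$ (see, e.g., \cite{GL25}).

Our main result (Theorem \ref{main-th}) is that \emph{deciding $\sim_p$ is polynomial-time equivalent to the graph isomorphism problem} \GI, and that the same is true of the three variants studied in \cite{Gor21}. The finite net is arbitrary, and numbers may be given in binary. By Babai's theorem \cite{Bab16}, inputs of size $L$ can therefore be decided in time $2^{(\log L)^{O(1)}}$. A polynomial algorithm exists if and only if there is one for \GI.

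The proof runs as follows. From a marking $m$ we compute the least set $\cl(m)$ of places that contains the marked places and, together with all the inputs of a transition, its outputs. We compute the largest bisimulation that is reflexive \emph{on this set}, rather than on the whole net, and fuse its classes. Any bisimulation between two markings then collapses to a bijection between the two resulting nets. So the only thing left to search for is an isomorphism.

Several ingredients are due to earlier work. The largest reflexive place bisimulation, the use of the quotient net as a canonical representative, and the idea of testing a reflexive relation by replacing one token at a time go back to \cite{ABS91,AS92}. Our contribution is to turn them into a polynomial-time reduction for arbitrary pairs of markings, which covers binary weights and all the variants above, and to match it with a lower bound.

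We prove four further results.
\begin{itemize}
\item Suppose that each of the two markings marks at most $\Delta$ places, each place has at most $\Delta$ output transitions and each transition has at most $\Delta$ output places, with $\Delta\geq 2$. Then the four equivalences of \cite{Gor21} are decidable in time $L^{O((\log\Delta)^c)}$ for an absolute constant $c$ (Theorem \ref{degree-th}).
\item For each of the four, the coarsest congruence for multiset union contained in it is decidable in polynomial time (Theorem \ref{cong-th}).
\item Pti-place and branching place bisimilarity are also polynomial-time equivalent to \GI\ (Theorem \ref{ext-th}).
\item The conjecture of \cite{Gor21} that d-place bisimilarity is the coarsest decidable equivalence respecting causality and branching time is false. The definition there has two readings, and the conjecture fails for both (Example \ref{d-ex} and Theorem \ref{conj-th}).
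\end{itemize}

Here is the plan. Section \ref{def-sec} fixes notation. Section \ref{place-sec} presents the equivalences and their basic properties. Section \ref{poly-sec} computes the largest reflexive bisimulations. Section \ref{main-sec} proves the main result and the two polynomial cases. Section \ref{ext-sec} treats inhibitor arcs and silent moves, and Section \ref{conj-sec} treats the conjecture. Section \ref{conc-sec} discusses related work and open questions.

\section{Petri Nets}\label{def-sec}

We write $\M(S)$ for the set of multisets over a finite set $S$, $\theta$ for the empty multiset, $\oplus$ for sum, $\ominus$ for truncated difference and $\subseteq$ for inclusion. A multiset $m$ has size $|m|$ and support $\dom(m)$. An element is identified with its singleton multiset. For a set $D$ we put $D_\theta=D\cup\{\theta\}$.

\begin{definition}{\bf (P/T net)}
A \emph{P/T net} is a triple $N=(S,A,T)$ of finite sets of places, labels and transitions, with $T\subseteq(\M(S)\setminus\{\theta\})\times A\times\M(S)$. We write $t=(\pre t,l(t),\post t)$, and $\post s=\{t\in T: s\in\pre t\}$ for a place $s$. A \emph{marking} is an element of $\M(S)$. A transition $t$ is \emph{enabled} at $m$ if $\pre t\subseteq m$, and then $m[t\rangle m'$ with $m'=(m\ominus\pre t)\oplus\post t$. A \emph{marked net} is a net together with a marking. \qed
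\end{definition}

Two marked nets are \emph{isomorphic}, written $\cong$, if a bijection between their places carries the transitions (with unchanged labels) and the marking of one onto those of the other. Their behaviors are compared by regarding the two markings as markings of the disjoint union.

The input of our problems is a net with two markings. All multiplicities are in binary, and $L$ denotes the length of the input. A problem is \emph{\GI-complete} if it is equivalent to \GI\ under polynomial-time many-one reductions. Isomorphism of vertex-colored graphs is \GI-complete \cite{KST93}. On $n$ vertices, \GI\ is decidable in time $2^{(\log n)^{O(1)}}$ \cite{Bab16}. If \GI\ is NP-hard, then the polynomial hierarchy collapses \cite{BHZ87}.

Causal semantics is needed only in Example \ref{d-ex} and Section \ref{conj-sec}. A \emph{process} records a run as an acyclic net, with a condition for each token and an event for each firing. Its paths define the causal order of the events. Two markings are \emph{fully-concurrent bisimilar}, $m_1\sim_{fc}m_2$, if the defender can play the bisimulation game on their processes so that the correspondence between events is always a label-preserving isomorphism of causal orders. This is an equivalence relation; see \cite{BDKP91,Gor21}.

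\section{Place Bisimilarity and its Variants}\label{place-sec}

\subsection{The Equivalences}

A \emph{place relation} is a relation $R\subseteq S_\theta\times S_\theta$ that contains $(\theta,\theta)$. Its closure $R^\odot$ consists of the pairs
\[(r_1\oplus\dots\oplus r_k,\; r_1'\oplus\dots\oplus r_k')\qquad\text{with $k\ge0$ and all }(r_i,r_i')\in R.\]
The closure $R^\oplus$ is defined in the same way from the pairs of $R\cap(S\times S)$ only. The pair $(\theta,\theta)$ affects neither closure, so requiring it loses no generality. We call $R$ \emph{plain} if no other pair of $R$ involves $\theta$. In that case $R^\odot=R^\oplus$.

\begin{definition}\label{bis-def}{\bf ($x$-bisimulation)}
Let $x\in\{p,d,sd,i,id\}$. A place relation $R$ is an \emph{$x$-bisimulation} if, for all $(m_1,m_2)\in R^\odot$, each move $m_1[t_1\rangle m_1'$ is answered by a move $m_2[t_2\rangle m_2'$, and each move $m_2[t_2\rangle m_2'$ by a move $m_1[t_1\rangle m_1'$, such that $l(t_1)=l(t_2)$ and $(m_1',m_2')\in R^\odot$. The following additional requirements apply.
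\[
\begin{array}{c|c|c|c}
\;x\; & \;R\; & \;(\pre{t_1},\pre{t_2})\text{ in}\; & \;(\post{t_1},\post{t_2})\text{ in}\;\\ \hline
p & \;\text{plain}\; & R^\oplus & R^\oplus\\
sd & - & R^\oplus & R^\odot\\
d & - & R^\odot & R^\odot\\
i & \text{plain} & - & -\\
id & - & - & -
\end{array}
\]
We write $m_1\sim_x m_2$ if $(m_1,m_2)\in R^\odot$ for some $x$-bisimulation $R$. \qed
\end{definition}

The relations $\sim_p$, $\sim_d$, $\sim_i$ and $\sim_{id}$ are place, d-place, i-place and i-d-place bisimilarity as defined in \cite{Gor21}. Every $p$-bisimulation is an $x$-bisimulation, and every $x$-bisimulation is an $id$-bisimulation.

We call $\sim_{sd}$ \emph{strict} d-place bisimilarity. In \cite{Gor21} the conditions for $d$ and $sd$ are treated as interchangeable. They are not, and so we deal with both.

\begin{example}\label{d-ex}
Take the transitions
\[(u,b,z),\quad (s,a,\theta),\quad (s\oplus z,a,\theta),\quad (u',b,\theta),\quad (s',a,\theta).\]
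Then $\{(\theta,\theta),(u,u'),(s,s'),(z,\theta)\}$ is a $d$-bisimulation, in which the third transition is answered by the fifth. So $u\oplus s\sim_d u'\oplus s'$. However, only $u\oplus s$ can perform an $a$ that is caused by a $b$. Thus $\sim_d$, read literally, is not contained in $\sim_{fc}$. The inclusion stated in \cite{Gor21} does hold for $\sim_{sd}$ (Proposition \ref{fc-prop}). \qed
\end{example}

Until the end of Section \ref{main-sec}, $x$ is any fixed element of $\{p,d,sd,i,id\}$.

\subsection{Closed Sets of Places}

\begin{definition}{\bf (Closed set)}
For $D\subseteq S$, let $T_D=\{t\in T:\dom(\pre t)\subseteq D\}$. The set $D$ is \emph{closed} if $\dom(\post t)\subseteq D$ for all $t\in T_D$. The least closed set containing $\dom(m)$ is denoted by $\cl(m)$. \qed
\end{definition}

One computes $\cl(m)$ in polynomial time by starting from $D=\dom(m)$ and repeatedly adding the output places of $T_D$. Let $I_D$ be the identity on $D_\theta$. Relations are composed from left to right. The next lemma is standard for $D=S$ \cite{ABS91,Gor21}.

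\begin{lemma}\label{alg-lem}
If $D$ is closed, then $I_D$ is an $x$-bisimulation. Inverses and compositions of $x$-bisimulations are $x$-bisimulations.
\end{lemma}
\begin{proof}
For $I_D$, each transition answers itself, and the marking reached is in $\M(D)$ by closedness. The claim on inverses holds because Definition \ref{bis-def} is symmetric.

For composition, we first show $(R_1\circ R_2)^\odot=R_1^\odot\circ R_2^\odot$. The inclusion $\subseteq$ is immediate. Conversely, take lists of pairs witnessing $(m_1,m_2)\in R_1^\odot$ and $(m_2,m_3)\in R_2^\odot$, and pad them with $(\theta,\theta)$ to a common length $k$. The second components of the first list consist of the tokens of $m_2$ and $k-|m_2|$ copies of $\theta$, and so do the first components of the second list. After reordering, the lists can therefore be composed entry by entry. The same argument without padding gives $R_1^\oplus\circ R_2^\oplus\subseteq(R_1\circ R_2)^\oplus$.

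Now a move of $m_1$ is answered by $m_2$ using $R_1$, and that answer is answered by $m_3$ using $R_2$. By the two facts just proved, the requirements hold for $R_1\circ R_2$. The other direction is symmetric, and composition preserves plainness. \qed
\end{proof}

The \emph{left set} of $R$ is the set of places occurring as first components in $R$. The \emph{right set} is defined likewise.

\begin{lemma}\label{restr-lem}
If $m_1\sim_x m_2$, then $(m_1,m_2)\in R^\odot$ for an $x$-bisimulation $R$ with left set $\cl(m_1)$ and right set $\cl(m_2)$.
\end{lemma}
\begin{proof}
Let $R_0$ witness $m_1\sim_x m_2$ and put $R=I_{\cl(m_1)}\circ R_0\circ I_{\cl(m_2)}$. By Lemma \ref{alg-lem} this is an $x$-bisimulation, and $(m_1,m_2)\in R^\odot$. Its left set $D$ satisfies $\dom(m_1)\subseteq D\subseteq\cl(m_1)$, so it suffices to show that $D$ is closed. If $t\in T_D$, then $(\pre t,k)\in R^\odot$ for some $k$. The answer to $\pre t[t\rangle\post t$ gives $(\post t,k')\in R^\odot$ for some $k'$, whence $\dom(\post t)\subseteq D$. The right set is treated symmetrically. \qed
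\end{proof}

\begin{lemma}\label{largest-lem}
For each closed $D$ there is a largest $x$-bisimulation $E_D$ with $I_D\subseteq E_D\subseteq D_\theta\times D_\theta$. It is an equivalence on $D_\theta$.
\end{lemma}
\begin{proof}
By Lemma \ref{alg-lem}, the $x$-bisimulations between these bounds form a finite nonempty family closed under inverse and composition. Let $E$ be a maximal member. For every member $R$ we have $E\circ R\supseteq E\cup R$, by reflexivity. Hence $E\circ R=E$ and $R\subseteq E$. Taking $R=E^{-1}$ and $R=E$ gives symmetry and transitivity. \qed
\end{proof}

\section{The Largest Reflexive Bisimulation is Computable in Polynomial Time}\label{poly-sec}

We cannot afford to list the markings related to a pre-set, nor even the tokens of a pre-set. We therefore describe relations by maps.

\begin{definition}{\bf (Fusion)}
A \emph{fusion} of $D$ onto $Q$ is a surjection $f:D_\theta\to Q_\theta$ with $f(\theta)=\theta$. It extends additively to a surjection $\M(D)\to\M(Q)$, under which the tokens on places sent to $\theta$ vanish. For fusions $f_1,f_2$ of $D_1,D_2$ onto the same $Q$, let
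\[K(f_1,f_2)=\{(r_1,r_2): f_1(r_1)=f_2(r_2)\}.\]
Every equivalence on $D_\theta$ is $K(f,f)$ for a fusion $f$, its \emph{quotient map}. \qed
\end{definition}

For $m_1\in\M(D_1)$ and $m_2\in\M(D_2)$ we have
\begin{equation}\label{ker-eq}
(m_1,m_2)\in K(f_1,f_2)^\odot\iff f_1(m_1)=f_2(m_2).
\end{equation}
From left to right this is additivity. From right to left, pair off the tokens with the same image in $Q$, and pair each vanishing token with $\theta$.

\begin{definition}\label{offer-def}{\bf (Admissible fusion, view, offer)}
Let $D$ be closed. The equivalence $B_D$ on $D_\theta$ is defined as follows.
\begin{itemize}
\item For $x\in\{p,i\}$, it separates only $\theta$ from $D$.
\item For $x\in\{d,id\}$, it has a single class.
\item For $x=sd$, it separates only the places occurring in pre-sets of $T_D$ from the other elements of $D_\theta$.
\end{itemize}
A fusion $f$ of $D$ onto $Q$ is \emph{admissible} if $K(f,f)\subseteq B_D$. For $t\in T_D$ put $f(t)=(f(\pre t),l(t),f(\post t))$. The \emph{view} of $t$ is
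\[
v_f(t)=\begin{cases} f(t) & \text{if } x\in\{p,d,sd\},\\
(l(t),\,f(\post t)-f(\pre t))\in A\times\mathbb{Z}^Q\quad & \text{if } x\in\{i,id\}.\end{cases}
\]
The \emph{offer} of $m\in\M(D)$ is $O_f(m)=\{v_f(t):\pre t\subseteq m\}$. \qed
\end{definition}

\begin{lemma}\label{init-lem}
$E_D\subseteq B_D$ for every closed $D$.
\end{lemma}
\begin{proof}
Only $x=sd$ needs an argument. Let $t\in T_D$, $s\in\pre t$ and $(s,r)\in E_D$. Put $k=(\pre t\ominus s)\oplus r$. Since $(\pre t,k)\in E_D^\odot$, there is an answer $t'$ with $\pre{t'}\subseteq k$ and $|\pre{t'}|=|\pre t|\ge|k|$. Hence $r\neq\theta$ and $\pre{t'}=k$. So $r$ also occurs in a pre-set of $T_D$. \qed
\end{proof}

\begin{lemma}\label{transfer-lem}
Let $f_1,f_2$ be admissible fusions of closed sets $D_1,D_2$ onto $Q$, and let $K=K(f_1,f_2)$.
\begin{enumerate}
\item[(a)] If $f_1(m_1)=f_2(m_2)$ always implies $O_{f_1}(m_1)=O_{f_2}(m_2)$, then $K$ is an $x$-bisimulation.
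\item[(b)] Suppose that $K$ is an $x$-bisimulation and that $f_j$ is the quotient map of $E_{D_j}$ for $j=1,2$. Let $h$ be a fusion of $Q$ such that the composite maps $hf_1$ and $hf_2$ are admissible. Then $f_1(m_1)=f_2(m_2)$ implies $O_{hf_1}(m_1)=O_{hf_2}(m_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry we consider only moves of $m_1$.

(a) Let $f_1(m_1)=f_2(m_2)$ and $m_1[t_1\rangle m_1'$. There is a move $m_2[t_2\rangle m_2'$ with $v_{f_1}(t_1)=v_{f_2}(t_2)$. Equal views give equal labels and $f_1(m_1')=f_2(m_2')$. For $x\in\{p,d,sd\}$ they also give equal images of the pre-sets and of the post-sets. By (\ref{ker-eq}), all these pairs are in $K^\odot$. For $x\in\{p,i\}$, admissibility makes $K$ plain. For $x=sd$, it ensures that no token of either pre-set vanishes, so $(\pre{t_1},\pre{t_2})\in K^\oplus$.

(b) If $t_1$ is enabled at $m_1$, its answer $t_2$ is enabled at $m_2$. By (\ref{ker-eq}), $v_{f_1}(t_1)=v_{f_2}(t_2)$. Applying $h$, extended linearly, gives $v_{hf_1}(t_1)=v_{hf_2}(t_2)$. \qed
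\end{proof}

The assumption in (b) that $f_j$ is the quotient map of $E_{D_j}$ will be needed only in Section \ref{ext-sec}.

\begin{lemma}\label{test-lem}
Given an admissible fusion $f$ of a closed set $D$, and $r,r'\in D_\theta$ with $f(r)=f(r')$, one can decide in polynomial time whether $O_f(c\oplus r)\subseteq O_f(c\oplus r')$ for all $c\in\M(D)$.
\end{lemma}
\begin{proof}
We have $\pre t\subseteq c\oplus r$ if and only if $\pre t\ominus r\subseteq c$, and offers grow with the marking. So the property is equivalent to
\[v_f(t)\in O_f((\pre t\ominus r)\oplus r')\qquad\text{for all }t\in T_D.\]
Checking this takes $O(|T|^2)$ comparisons of vectors of binary numbers. \qed
\end{proof}

\begin{theorem}\label{poly-th}
Given a net and a closed set $D$, the equivalence $E_D$ is computable in polynomial time.
\end{theorem}
\begin{proof}
Put $F_0=B_D$. Given the equivalence $F_n$, with quotient map $f_n$, let
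\[F_{n+1}=\{(r,r')\in F_n: O_{f_n}(c\oplus r)=O_{f_n}(c\oplus r')\text{ for all }c\in\M(D)\}.\]
This is again an equivalence, and Lemma \ref{test-lem} computes it in polynomial time. After at most $|D|$ proper refinements the sequence reaches a fixed point $F$, with quotient map $f$. We show that $F=E_D$.

First, $E_D\subseteq F_n$ for all $n$. For $n=0$ this is Lemma \ref{init-lem}. Assume it for $n$, and let $g$ be the quotient map of $E_D$. Then $f_n=hg$ for a fusion $h$. If $(r,r')\in E_D$, then $g(c\oplus r)=g(c\oplus r')$ for all $c$. Lemma \ref{transfer-lem}(b), with both fusions equal to $g$, gives $(r,r')\in F_{n+1}$.

Second, let $f(m)=f(m')$. By (\ref{ker-eq}), $m=r_1\oplus\dots\oplus r_k$ and $m'=r_1'\oplus\dots\oplus r_k'$ with all $(r_i,r_i')\in F$. Replace the $r_i$ by the $r_i'$ one at a time. As $F$ is a fixed point, no replacement changes the offer, so $O_f(m)=O_f(m')$. By Lemma \ref{transfer-lem}(a), $F$ is an $x$-bisimulation. Hence $F\subseteq E_D$. \qed
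\end{proof}

\section{Place Bisimilarity is \GI-complete}\label{main-sec}

\subsection{Bisimilarity is Isomorphism of Reduced Nets}

\begin{definition}\label{red-def}{\bf (Reduced net)}
Let $m$ be a marking, $D=\cl(m)$, and $g:D_\theta\to Q_\theta$ the quotient map of $E_D$. Let $U$ be the set of the $g(t)$, for $t\in T_D$, such that no $t'\in T_D$ has $v_g(t')=v_g(t)$ and $g(\pre{t'})\subsetneq g(\pre t)$. The \emph{reduced net} of $m$ is
\[\Red_x(m)=(Q,A,U,g(m)).\]
For $u=g(t)$, the view $v_g(t)$ depends only on $u$, and we denote it by $v(u)$. \qed
\end{definition}

The minimality condition is vacuous unless $x\in\{i,id\}$. By Theorem \ref{poly-th}, $\Red_x(m)$ is computable in polynomial time.

\begin{lemma}\label{red-lem}
With this notation, for all $k\in\M(D)$,
\[O_g(k)=\{v(u): u\in U,\ \pre u\subseteq g(k)\}.\]
No $u\in U$ has an empty pre-set. Moreover, $U$ is determined by the function $g(k)\mapsto O_g(k)$ on $\M(Q)$.
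\end{lemma}
\begin{proof}
Each element of $O_g(k)$ is $v_g(t)$ for some $t\in T_D$ with $g(\pre t)\subseteq g(k)$. Choosing such a $t$ with $g(\pre t)$ minimal gives $g(t)\in U$. This proves $\subseteq$.

Conversely, let $u=g(t)$ and $\pre u\subseteq g(k)$. As $g$ is onto, $g(\pre t\oplus c)=g(k)$ for some $c\in\M(D)$. Then $v(u)\in O_g(\pre t\oplus c)=O_g(k)$, by Lemma \ref{transfer-lem}(b) with $h$ the identity.

The claim on pre-sets follows from $O_g(\theta)=\emptyset$. Finally, fix a view $w$. The pre-sets of the $u\in U$ with $v(u)=w$ form an antichain. By the displayed equality, they are therefore exactly the minimal elements of $\{g(k):w\in O_g(k)\}$. A transition is determined by its pre-set and its view, so this determines $U$. \qed
\end{proof}

\begin{theorem}\label{iso-th}
$m_1\sim_x m_2$ if and only if $\Red_x(m_1)\cong\Red_x(m_2)$.
\end{theorem}
\begin{proof}
Let $D_j,g_j,Q_j,U_j$ be the data of Definition \ref{red-def} for $m_j$, and put $E_j=E_{D_j}$. The $g_j$ are admissible by Lemma \ref{init-lem}.

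Suppose that the reduced nets are isomorphic, and rename places so that they are equal. By Lemma \ref{red-lem}, $g_1(k_1)=g_2(k_2)$ implies $O_{g_1}(k_1)=O_{g_2}(k_2)$. So $K(g_1,g_2)$ is an $x$-bisimulation by Lemma \ref{transfer-lem}(a). Its closure contains $(m_1,m_2)$ by (\ref{ker-eq}).

Conversely, let $m_1\sim_x m_2$. Take $R$ as in Lemma \ref{restr-lem} and put $P=E_1\circ R\circ E_2$. This is an $x$-bisimulation containing $R$, with left set $D_1$ and right set $D_2$, and $E_1\circ P=P=P\circ E_2$. The $x$-bisimulation $P\circ P^{-1}$ is a reflexive relation on $(D_1)_\theta$, and $P^{-1}\circ P$ is one on $(D_2)_\theta$. By Lemma \ref{largest-lem},
\[P\circ P^{-1}\subseteq E_1\qquad\text{and}\qquad P^{-1}\circ P\subseteq E_2.\]

Let $(r_1,r_2),(r_1',r_2')\in P$. If $(r_1,r_1')\in E_1$, then $(r_1,r_2')\in P$, and so $(r_2,r_2')\in P^{-1}\circ P\subseteq E_2$. Symmetrically, $(r_2,r_2')\in E_2$ implies $(r_1,r_1')\in E_1$. Hence $g_1(r_1)\mapsto g_2(r_2)$, for $(r_1,r_2)\in P$, is a well-defined bijection from $(Q_1)_\theta$ to $(Q_2)_\theta$. It fixes $\theta$, because $(\theta,\theta)\in P$.

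Rename places so that this bijection is the identity. Then $P\subseteq K(g_1,g_2)$. Equality holds: if $g_1(r_1)=g_2(r_2)$, pick $(r_1,r_2')\in P$; then $(r_2',r_2)\in E_2$, so $(r_1,r_2)\in P$.

Now (\ref{ker-eq}) gives $g_1(m_1)=g_2(m_2)$. By Lemma \ref{transfer-lem}(b), the functions $g_j(k)\mapsto O_{g_j}(k)$ coincide for $j=1,2$. By Lemma \ref{red-lem}, $U_1=U_2$. \qed
\end{proof}

\begin{example}
The net with the single transition $(s_1\oplus s_2,a,s_3)$ is used in \cite{Gor21} to show that the largest reflexive place bisimulation $E_S$, here the identity, misses many bisimilar pairs. Theorem \ref{iso-th} shows the two ways in which this happens.

First, the bisimulation may grow on a smaller closed set. The markings $2\cdot s_1\oplus s_3$ and $s_2\oplus2\cdot s_3$ have closures $\{s_1,s_3\}$ and $\{s_2,s_3\}$, which support no transition. Both reduce to one place holding three tokens.

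Second, the isomorphism may be nontrivial. The markings $2\cdot s_1\oplus s_2$ and $s_1\oplus 2\cdot s_2$ both have closure $S$. Their reduced nets are isomorphic by exchanging $s_1$ and $s_2$. \qed
\end{example}

\begin{corollary}\label{min-cor}
The marked net $\Red_x(m)$ is $x$-bisimilar to $m$, and the closure of its marking contains all its places. No marked net that is $x$-bisimilar to $m$ has fewer places or fewer transitions.
\end{corollary}
\begin{proof}
In the disjoint union of $N$ and $\Red_x(m)$, consider the fusion $g$ and the identity fusion of $Q$. Lemmas \ref{red-lem} and \ref{transfer-lem}(a) give $m\sim_x g(m)$. Now let $m'\sim_x m$. By Theorem \ref{iso-th}, $\Red_x(m)\cong\Red_x(m')$, and the latter has at most $|\cl(m')|$ places and $|T_{\cl(m')}|$ transitions. This proves minimality. For $m'=g(m)$ it gives $\cl(g(m))=Q$. \qed
\end{proof}

\subsection{The Complexity of Place Bisimilarity}

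We encode a marked net $(Q,A,U,m)$ as a vertex-colored graph with three kinds of vertices, whose colors are taken from disjoint sets:
\begin{itemize}
\item a vertex for each place $q$, colored $m(q)$;
\item a vertex for each transition $u$, colored $l(u)$;
\item for each $q\in\pre u\oplus\post u$, an \emph{arc vertex} adjacent to $q$ and $u$, colored $(\pre u(q),\post u(q))$.
\end{itemize}
Two marked nets are isomorphic exactly when their graphs are. Multiplicities occur only as colors, which can be renumbered jointly in the two graphs. So the encoding has polynomial size.

\begin{theorem}\label{main-th}{\bf (Place bisimilarity is \GI-complete)}
Let $x\in\{p,d,sd,i,id\}$. Given a finite P/T net and markings $m_1,m_2$, with multiplicities in binary, deciding $m_1\sim_x m_2$ is \GI-complete. In particular, it is decidable in time $2^{(\log L)^{O(1)}}$, and it is not NP-hard unless the polynomial hierarchy collapses.

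Hardness holds already with one label, multiplicities at most one, pre-sets and post-sets of size two, and a single marking reachable from each $m_j$.
\end{theorem}
\begin{proof}
To reduce to \GI, compute $\Red_x(m_1)$ and $\Red_x(m_2)$ and encode them as colored graphs. This takes polynomial time by Theorem \ref{poly-th} and is correct by Theorem \ref{iso-th}.

For hardness, let $G_1,G_2$ be graphs with disjoint nonempty vertex sets $V_1,V_2$. Adding to each graph a vertex adjacent to all the others does not affect whether they are isomorphic. So we may assume that no vertex is isolated. Take $V_1\cup V_2$ as places, with a transition $(y\oplus z,a,y\oplus z)$ for each edge $\{y,z\}$. Let $m_j$ put one token on each place of $V_j$.

An isomorphism from $G_1$ to $G_2$, together with $(\theta,\theta)$, is a $p$-bisimulation relating $m_1$ and $m_2$. Hence it gives $m_1\sim_x m_2$.

Conversely, let $m_1\sim_x m_2$. Then $(m_1,m_2)\in R^\odot$ for an $id$-bisimulation $R$; fix a witnessing list of pairs. Suppose that the list contains $(y,\theta)$ with $y\in V_1$. Take a neighbor $z$ of $y$ and its pair $(z,r)$. Then $(y\oplus z,r)\in R^\odot$, although $y\oplus z$ can move and $r$ cannot. This is impossible, and so is a pair $(\theta,y)$ with $y\in V_2$. The list thus defines a bijection $\varphi:V_1\to V_2$. For distinct $y,z\in V_1$ we have $(y\oplus z,\varphi(y)\oplus\varphi(z))\in R^\odot$, so either both markings can move or neither can. Hence $\varphi$ is an isomorphism.

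The remaining claims follow from \cite{Bab16,BHZ87}. \qed
\end{proof}

\subsection{Two Polynomial Cases}

The first case uses a theorem of Neuen. \emph{Color refinement} repeatedly splits the color classes of a graph according to the multiset of colors of the neighbors. A colored graph is \emph{$\Delta$-CR-bounded} if all its vertices end up with distinct colors when one alternates two operations: color refinement, and giving a fresh color to each vertex in a class of size at most $\Delta$. For $\Delta\ge2$, isomorphism of such graphs on $n$ vertices is decidable in time $n^{O((\log\Delta)^c)}$, where $c$ is an absolute constant \cite{Neu22}.

\begin{theorem}\label{degree-th}
Let $x\in\{p,d,sd,i,id\}$ and $\Delta\ge2$. Suppose that $|\dom(m_1)|$, $|\dom(m_2)|$, all $|\post s|$ and all $|\dom(\post t)|$ are at most $\Delta$. Then $m_1\sim_x m_2$ is decidable in time $L^{O((\log\Delta)^c)}$, which is polynomial for fixed $\Delta$.
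\end{theorem}
\begin{proof}
We first check that $\Red_x(m_j)=(Q,A,U,g(m_j))$ obeys the same bounds. This is clear for the marking and for the post-sets of transitions. For each $q\in Q$, choose a place $s_q$ with $g(s_q)=q$. Given $u\in U$, let $k=\bigoplus_q \pre u(q)\cdot s_q$. By Lemma \ref{red-lem}, some $t$ has $\pre t\subseteq k$ and $v_g(t)=v(u)$. The minimality of $\pre u$ forces $g(\pre t)=\pre u$, so $\pre t=k$ and $g(t)=u$. Thus every $u\in\post q$ is the image of a transition in $\post{s_q}$, and $|\post q|\le\Delta$.

Next we show that the graph of the reduced net is $\Delta$-CR-bounded. Define the \emph{successors} of a vertex as follows.
\begin{itemize}
\item For a place: the adjacent arc vertices whose color has a positive first component.
\item For a transition: the adjacent arc vertices whose color has a positive second component.
\item For an arc vertex: its two neighbors.
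\end{itemize}
A vertex has at most $\Delta$ successors, and they are recognizable among its neighbors by their initial colors. So once a vertex has a color of its own, refinement makes its successors a union of classes of size at most $\Delta$, and they too receive colors of their own. The marked places lie in classes of size at most $\Delta$ from the start. Finally, $\cl(g(m_j))=Q$ by Corollary \ref{min-cor}, and pre-sets are nonempty. Hence every vertex is reached from a marked place through successors.

The result follows from Theorem \ref{iso-th} and Neuen's theorem. \qed
\end{proof}

The theorem puts no bound on pre-sets, on arc weights or on the number of tokens.

The second case concerns compositional reasoning. Place bisimilarity is not preserved by adding the same tokens to both markings \cite{Gor21}. The coarsest congruence for $\oplus$ contained in $\sim_x$ relates $m_1$ and $m_2$ when $m_1\oplus c\sim_x m_2\oplus c$ for all $c\in\M(S)$.

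\begin{theorem}\label{cong-th}
For $x\in\{p,d,sd,i,id\}$, the coarsest congruence for $\oplus$ contained in $\sim_x$ is $E_S^\odot$. It is decidable in polynomial time.
\end{theorem}
\begin{proof}
By (\ref{ker-eq}), $E_S^\odot$ is a congruence, and it is contained in $\sim_x$. It is decidable in polynomial time by Theorem \ref{poly-th}.

Conversely, suppose $m_1\oplus c\sim_x m_2\oplus c$ for all $c$. Let $g$ be the quotient map of $E_S$, onto $\{q_1,\dots,q_n\}$. Take an integer $b$ greater than $|S|$, $|m_1|$ and $|m_2|$. Choose $c$ with $\dom(c)=S$ and $g(c)(q_i)=ib$ for all $i$. Both markings $m_j\oplus c$ have closure $S$. In both reduced nets, the number of tokens on $q_i$ lies in $[ib,(i+1)b)$. The isomorphism given by Theorem \ref{iso-th} must therefore be the identity. So $g(m_1)=g(m_2)$. \qed
\end{proof}

\section{Inhibitor Arcs and Silent Moves}\label{ext-sec}

In a net with \emph{inhibitor arcs}, each transition $t$ also has a set $\inh t\subseteq S$. It is enabled at $m$ if $\pre t\subseteq m$ and $\inh t\cap\dom(m)=\emptyset$.

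\begin{definition}{\bf (Pti-place bisimulation \cite{CG21})}
A plain relation $R$ is a \emph{$pti$-bisimulation} if the following holds, together with its symmetric counterpart. Whenever $(m_1,m_2)\in R^\oplus$ and $t_1$ is enabled at $m_1$, some $t_2$ with $l(t_2)=l(t_1)$ is enabled at $m_2$ such that
\begin{itemize}
\item $(\pre{t_1},\pre{t_2})$, $(\post{t_1},\post{t_2})$ and $(m_1\ominus\pre{t_1},m_2\ominus\pre{t_2})$ are in $R^\oplus$, and
\item $s\in\inh{t_1}\iff s'\in\inh{t_2}$ for all places $s,s'$ with $(s,s')\in R$. \qed
\end{itemize}
\end{definition}

In a net with \emph{silent moves} (and no inhibitor arcs), $A$ contains a label $\tau$. A transition $(s,\tau,s')$ between two single places is \emph{$\tau$-sequential}. We write $k\Rightarrow k'$ if $k'$ is reached from $k$ by zero or more such transitions. We add to $T$ an idling transition $(s,\tau,s)$ for each place $s$. This lets us state the branching game of \cite{Gor-forte} in a single clause.

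\begin{definition}{\bf (Branching place bisimulation)}
A plain relation $R$ is a \emph{$br$-bisimulation} if the following holds, together with its symmetric counterpart. Whenever $(m_1,m_2)\in R^\oplus$ and $\pre{t_1}\subseteq m_1$, there are $k\subseteq m_2$ and $t_2$ such that
\begin{itemize}
\item $(\pre{t_1},k)$ and $(m_1\ominus\pre{t_1},m_2\ominus k)$ are in $R^\oplus$, and
\item $k\Rightarrow\pre{t_2}$, $l(t_1)=l(t_2)$, and $(\pre{t_1},\pre{t_2})$ and $(\post{t_1},\post{t_2})$ are in $R^\oplus$. \qed
\end{itemize}
\end{definition}

When the second item holds, we call $t_2$ an \emph{answer to $t_1$ from $k$}. A $k$ satisfying the first item can always be read off a pairing of $m_1$ with $m_2$. So the condition says precisely that $t_1$ has an answer from every $k$ with $(\pre{t_1},k)\in R^\oplus$. The equivalences $\sim_{pti}$ and $\sim_{br}$ are defined from these bisimulations as before.

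\begin{theorem}\label{ext-th}
Deciding $\sim_{pti}$ on finite nets with inhibitor arcs is \GI-complete, and so is deciding $\sim_{br}$ on finite nets with silent moves. Multiplicities may be in binary.
\end{theorem}
\begin{proof}
On the nets built from graphs in Theorem \ref{main-th}, every bisimulation of either kind is a $p$-bisimulation, and a graph isomorphism gives a bisimulation of both kinds. This proves hardness.

For the upper bound, note that the proofs of Lemma \ref{largest-lem} and Theorems \ref{poly-th} and \ref{iso-th} use the definitions of bisimulation and offer only through Lemmas \ref{alg-lem}, \ref{restr-lem} and \ref{init-lem}--\ref{red-lem}. In each case we adapt Definition \ref{offer-def} and verify those lemmas.

\medskip\noindent{\bf Inhibitor arcs.}
Delete the transitions with $\inh t\cap\dom(\pre t)\ne\emptyset$, which are never enabled. Every remaining $t$ is enabled at $\pre t$. Let $B_D$ isolate $\theta$, and relate two places when they inhibit the same transitions of $T_D$. Put
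\[v_f(t)=f(t)=(f(\pre t),l(t),f(\post t),f(\inh t\cap D)),\]
where the last component is a set. Keep $O_f(m)=\{v_f(t):\pre t\subseteq m\}$, whether or not $t$ is inhibited at $m$.

\emph{Lemmas \ref{alg-lem} and \ref{restr-lem}.} The conditions on residual markings and on inhibiting sets hold for $I_D$ and are preserved by inverse and composition. Since $t$ is enabled at $\pre t$, both proofs go through.

\emph{Lemma \ref{init-lem}.} Let $t\in T_D$, and let $t'$ answer $t$ at the pair $(\pre t,\pre t)\in E_D^\oplus$. For places with $(s,s')\in E_D$ we also have $(s',s')\in E_D$. Hence $s\in\inh t\iff s'\in\inh{t'}\iff s'\in\inh t$.

\emph{Lemma \ref{transfer-lem}(a).} Let $f_1(m_1)=f_2(m_2)$, with $t_1$ enabled at $m_1$. Choose $t_2$ with $\pre{t_2}\subseteq m_2$ and the same view. By admissibility, a place $s\in D_j$ is in $\inh{t_j}$ exactly when $f_j(s)\in f_j(\inh{t_j}\cap D_j)$. This gives the condition on inhibiting sets. Every place marked in $m_2$ is $K$-related to one marked in $m_1$, so $t_2$ is not inhibited at $m_2$. The other conditions follow from (\ref{ker-eq}).

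\emph{Lemma \ref{transfer-lem}(b).} Let $\pre{t_1}\subseteq m_1$, and choose $k\subseteq m_2$ with $f_2(k)=f_1(\pre{t_1})$. Let $t_2$ answer $t_1$ at the pair $(\pre{t_1},k)$. Then $\pre{t_2}\subseteq m_2$. The first three components of the views agree by (\ref{ker-eq}). The last ones agree by the condition on inhibiting sets, as $f_1$ and $f_2$ are onto. Now apply $h$.

\emph{Lemmas \ref{test-lem} and \ref{red-lem}} keep their proofs. In the graph encoding we create arc vertices for inhibitor arcs as well, and record inhibition in a third component of the color.

\medskip\noindent{\bf Silent moves.}
Take $B_D$ and $v_f(t)=f(t)$ as for $x=p$. Call a $\tau$-sequential transition $(s,\tau,s')$ \emph{$f$-inert} if $f(s)=f(s')$. Write $\Rightarrow_f$ for reachability by $f$-inert transitions, and put
\[O_f(m)=\{f(t): m\Rightarrow_f m'\text{ and }\pre t\subseteq m'\text{ for some }m'\}.\]
An answer to a $\tau$-sequential transition is $\tau$-sequential. By induction, every $br$-bisimulation $R$ therefore satisfies
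\begin{equation}\label{tau-eq}
(k_1,k_2)\in R^\oplus,\ k_1\Rightarrow k_1'\quad\text{imply}\quad k_2\Rightarrow k_2'\text{ for some $k_2'$ with }(k_1',k_2')\in R^\oplus.
\end{equation}

\emph{Lemmas \ref{alg-lem}, \ref{restr-lem} and \ref{init-lem}.} Only composition needs a new argument. Let $(\pre{t_1},k)\in R_1^\oplus$ and $(k,k')\in R_2^\oplus$, and let $t_2$ answer $t_1$ from $k$. By (\ref{tau-eq}), $k'\Rightarrow k''$ with $(\pre{t_2},k'')\in R_2^\oplus$. An answer to $t_2$ from $k''$ is then an answer to $t_1$ from $k'$ for $R_1\circ R_2$.

\emph{Lemma \ref{transfer-lem}(a).} Let $f_1(\pre{t_1})=f_2(k)$. Then $f_1(t_1)\in O_{f_2}(k)$. So $k\Rightarrow_{f_2}k'\supseteq\pre{t_2}$ for some $t_2$ with $f_2(t_2)=f_1(t_1)$. Comparing sizes gives $k'=\pre{t_2}$, so $t_2$ is an answer.

\emph{Lemma \ref{transfer-lem}(b).} We first show that the quotient map $g$ of $E_D$ satisfies
\begin{equation}\label{stut-eq}
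k\Rightarrow k'\text{ and }g(k)=g(k')\quad\text{imply}\quad k\Rightarrow_g k'.
\end{equation}
For classes $q,q'$, write $q\succeq q'$ if some place of $q$ reaches a place of $q'$ by $\Rightarrow$. By (\ref{tau-eq}), every place of $q$ then does, so $\succeq$ is a preorder. Let $E'\supseteq E_D$ be the plain equivalence relating $s,s'\in D$ when $g(s)\succeq g(s')\succeq g(s)$. If $(\pre t,c)\in(E')^\oplus$, then $c\Rightarrow c'$ for some $c'$ with $g(c')=g(\pre t)$. An answer to $t$ from $c'$ for $E_D$ is an answer from $c$ for $E'$. So $E'$ is a $br$-bisimulation, $E'=E_D$, and $\succeq$ is a partial order.

Give the classes integer ranks that are strictly monotone in this order. A $\tau$-sequential firing never raises the total rank of a marking, and it lowers it unless it is $g$-inert. This proves (\ref{stut-eq}).

Now let $f_1(m_1)=f_2(m_2)$ and $\pre{t_1}\subseteq m_1$. By (\ref{stut-eq}), the answer to $t_1$ gives $m_2\Rightarrow_{f_2}m_2'\supseteq\pre{t_2}$ with $f_2(t_2)=f_1(t_1)$. Firing $t_1$ at $m_1$ and $t_2$ at $m_2'$ again yields markings with equal images. If $t_1$ is $hf_1$-inert, then $t_2$ is $hf_2$-inert. Every $f_2$-inert transition is $hf_2$-inert as well. Hence $m_2$ can follow, step by step, any sequence witnessing an element of $O_{hf_1}(m_1)$. So $O_{hf_1}(m_1)\subseteq O_{hf_2}(m_2)$, and equality follows by symmetry.

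\emph{Lemma \ref{test-lem}.} The case $r=r'=\theta$ is trivial. For places $r,r'$, the property is equivalent to
\[f(t)\in O_f((\pre t\ominus s)\oplus r')\qquad\text{for all $t\in T_D$ and all $s$ with }r\Rightarrow_f s.\]
For necessity, take $c=\pre t\ominus s$. For sufficiency, an element $f(t)$ of $O_f(c\oplus r)$ arises from $c\Rightarrow_f c'$ and $r\Rightarrow_f s$ with $\pre t\subseteq c'\oplus s$. Then $c\oplus r'\Rightarrow_f c'\oplus r'\supseteq(\pre t\ominus s)\oplus r'$, so $f(t)\in O_f(c\oplus r')$.

It remains to compute offers. Whether $m\Rightarrow_f m'$ for some $m'\supseteq\pre{t}$ is a transportation problem, with supplies $m$, demands $\pre{t}$ and a route from $s$ to $s'$ whenever $s\Rightarrow_f s'$. An integral maximum flow decides it in polynomial time, also for binary numbers.

\emph{Lemma \ref{red-lem}} keeps its proof, because $\Rightarrow_g$ preserves images under $g$. The graph encoding is unchanged. \qed
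\end{proof}

The $br$-bisimulation $K(g_1,g_2)$ produced by Theorem \ref{iso-th} reaches its answers by inert moves only. So $\sim_{br}$ does not change if one also requires the markings visited along $k\Rightarrow\pre{t_2}$ to be related to $\pre{t_1}$, in the spirit of the weak stuttering property of \cite{Gor23}.

\section{A Coarser Equivalence, Still Respecting Causality}\label{conj-sec}

We return to ordinary P/T nets. In \cite{Gor21}, d-place bisimilarity is conjectured to be the coarsest decidable equivalence that respects causality and branching time, in the sense of being contained in $\sim_{fc}$. By Example \ref{d-ex}, $\sim_d$ is not contained in $\sim_{fc}$. The real candidate is therefore $\sim_{sd}$, for which the argument of \cite{Gor21} is valid. We recall it for completeness.

\begin{proposition}\label{fc-prop}
If $m_1\sim_{sd}m_2$, then $m_1\sim_{fc}m_2$.
\end{proposition}
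\begin{proof}
Let $R$ be an $sd$-bisimulation with $(m_1,m_2)\in R^\odot$. The defender maintains a partial matching between the unconsumed conditions of the two processes, with two properties:
\begin{itemize}
\item matched conditions lie on $R$-related places, and are either both initial or produced by corresponding events;
\item unmatched conditions lie on places that $R$ pairs with $\theta$.
\end{itemize}
Such a matching exists initially. Suppose that an event for $t_1$ is added, say on the left. Let $k$ be the multiset of places of the partners of its input conditions. Then $(\pre{t_1},k)\in R^\odot$, so there is an answer $t_2$ with $\pre{t_2}\subseteq k$ and $|\pre{t_2}|=|\pre{t_1}|\ge|k|$. Thus all the input conditions are matched, and $\pre{t_2}=k$.

The defender fires $t_2$ on exactly these partners, and matches the new conditions according to $(\post{t_1},\post{t_2})\in R^\odot$. The inputs of the two new events were produced by corresponding events. So the correspondence remains an isomorphism of causal orders. \qed
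\end{proof}

Since $\Red_{sd}(m)$ depends, up to isomorphism, only on the class of $m$, any further isomorphism-invariant simplification of it can only merge classes. We use the following one.

\begin{definition}{\bf (Pruned bisimilarity)}
A transition $t$ of a marked net $(Q,A,U,m)$ is \emph{excluded} if some weighting $w:Q\to\mathbb{Q}_{\geq0}$, extended additively, satisfies $w(\post u)\le w(\pre u)$ for all $u\in U$ and $w(\pre t)>w(m)$. Let $\mathit{Pr}(m)$ be $\Red_{sd}(m)$ without its excluded transitions. We write $m_1\sim_{pr}m_2$ if $\mathit{Pr}(m_1)$ and $\mathit{Pr}(m_2)$ are $sd$-bisimilar. \qed
\end{definition}

\begin{theorem}\label{conj-th}
On every finite P/T net, $\sim_{pr}$ is an equivalence with ${\sim_{sd}}\subseteq{\sim_{pr}}\subseteq{\sim_{fc}}$. The first inclusion is strict for some net. Deciding $\sim_{pr}$ is \GI-complete.
\end{theorem}
\begin{proof}
The relation is an equivalence because $\sim_{sd}$ is. If $m_1\sim_{sd}m_2$, then the reduced nets are isomorphic by Theorem \ref{iso-th}, hence so are the pruned nets. This gives the first inclusion.

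An excluded transition never fires, since the weight of the marking never increases. So pruning does not change the processes. By Corollary \ref{min-cor} and Proposition \ref{fc-prop}, $m$ is therefore fully-concurrent bisimilar to $\mathit{Pr}(m)$. The second inclusion follows from Proposition \ref{fc-prop} and transitivity.

For strictness we use an example from \cite{ABS91}, also discussed in \cite{Gor21}:
\[(s_1,a,s_2),\quad(s_1,b,s_3),\quad(s_2\oplus s_3,c,\theta),\quad(s_4,a,s_5),\quad(s_4,b,s_6).\]
A relation witnessing $s_1\sim_{sd}s_4$ would also relate $2\cdot s_1$ and $2\cdot s_4$, but only the former can perform $abc$. So $s_1\not\sim_{sd}s_4$.

In $\Red_{sd}(s_1)$ nothing is fused. Indeed, no place vanishes, by Lemma \ref{init-lem}; only $s_1$ can move alone; and $s_2\oplus s_3$ can move while $2\cdot s_3$ cannot. The constant weighting $1$ excludes the $c$-transition. The other two transitions are enabled, so they remain. The net $\Red_{sd}(s_4)=\mathit{Pr}(s_4)$ has one place $s_4$, with transitions $(s_4,a,\theta)$ and $(s_4,b,\theta)$. The relation $\{(\theta,\theta),(s_1,s_4),(s_2,\theta),(s_3,\theta)\}$ is an $sd$-bisimulation between the pruned nets. So $s_1\sim_{pr}s_4$.

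Finally, by scaling, the strict inequality in the definition of exclusion can be replaced by $w(\pre t)\ge w(m)+1$. Exclusion is thus the feasibility of a linear program, and $\mathit{Pr}(m)$ is computable in polynomial time. Theorem \ref{main-th} gives the reduction to \GI. For the hard instances of that theorem, all the transitions of the reduced nets are initially enabled. Nothing is pruned, so $\sim_{pr}$ and $\sim_{sd}$ agree on those instances. \qed
\end{proof}

\section{Conclusion and Future Research}\label{conc-sec}

Checking place bisimilarity consists of a polynomial-time reduction of each marked net, followed by one isomorphism test. Neither the place relations nor the maximal place bisimulations need to be enumerated, and the isomorphism test cannot be avoided. Progress on \GI\ transfers directly. For instance, the $n^{O(\log n)}$ algorithm announced in \cite{HJ26}, on which none of our results depends, would give time $L^{O(\log L)}$.

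The work of Autant, Pfister, Schnoebelen and Sidorova \cite{AS92,APS94,SS00} uses place bisimulations to simplify a given net, with or without silent moves. Theorem \ref{cong-th} identifies what the largest reflexive bisimulation on the whole net captures, namely the compositional part of $\sim_p$. Restricting attention to a set of relevant markings was proposed in \cite{SS00}, and the pruning of Section \ref{conj-sec}, which uses a standard linear invariant, is in the same spirit. Resource bisimilarity \cite{LBJ22} is another decidable congruence, but it is based on interleaving semantics. When all pre-sets are singletons, $\sim_p$ is team bisimilarity and is decidable in polynomial time \cite{Gor-team}. Theorem \ref{main-th} shows that binary synchronization already brings the full difficulty of \GI.

We have not treated branching d-place bisimilarity \cite{Gor23}, nor variants that abstract from silent synchronizations. It would also be useful to find a direct, game-based definition of a causal equivalence that contains $\sim_{sd}$, ignores the transitions ruled out by linear invariants, and still reduces to \GI.

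\end{document}
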